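\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}

\title[Processor Sharing with arbitrary batch sizes]{On the distribution of the batch sojourn time in the $M^{[X]}/M/1$ Processor Sharing queue with arbitrary batch sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the law of the sojourn time of a whole batch in a stable $M^{[X]}/M/1$ Processor Sharing queue, for every distribution of the batch size. Its Laplace transform was previously known for geometric batches. We show that the sojourn times of the jobs of a batch can be realized as conditionally independent variables, given an auxiliary workload process. This yields their joint law and an explicit formula, by quadratures, for the Laplace transform of the batch sojourn time. We deduce the exponential decay rate of the tail in all cases, and exact tail asymptotics when the batch size satisfies a Cram\'er-type condition or has a regularly varying tail of index $-\nu<-1$. Under the Cram\'er-type condition, the tail for a batch is equivalent to the tail for a job multiplied by the mean batch size. This corrects the constant stated earlier for geometric batches.
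\end{abstract}

\keywords{Batch arrivals; Processor sharing; Sojourn time; Laplace transform; Tail asymptotics.}

\maketitle

\section{Introduction}

This paper deals with a server which is fed by batches of jobs and divides its capacity evenly between the jobs present. Batches arrive at the epochs of a Poisson process with rate $\rho>0$. Their sizes are independent copies of a random integer $B\geq1$, with $\P(B=b)=q_b$ and generating function $Q(z)=\sum_b q_bz^b$. Service requirements are independent and exponential with unit mean. The only standing assumption on this $M^{[X]}/M/1$-PS queue is the stability condition
$$
\theta\stackrel{def}{=}1-\rho\,\E(B)>0 .
$$

Most of the literature concerns the stationary sojourn time $W$ of a single job. For single arrivals, its law was studied by Coffman, Muntz and Trotter \cite{CMT}. Its tail follows from the work of Flatto \cite{Flatto} on random order of service, through the equivalence proved in \cite{BBMN}. For batch arrivals, Kleinrock, Muntz and Rodemich \cite{KMR} studied the conditional mean of $W$, and Grishechkin \cite{Gri} developed a general analysis by branching processes. The law of $W$ for geometric batches is made explicit in \cite{GQS}.

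We are interested in the time needed to clear a batch,
$$
\Omega=\max_{1\leq i\leq B}W_i ,
$$
where $W_1,\dots,W_B$ are the sojourn times of the jobs of a batch entering the stationary queue. Guillemin, Simonian, Nasri and Quintuna Rodriguez \cite{GSNQ} showed that the conditional Laplace transforms of $\Omega$ obey an infinite linear system, whose explicit solution they regarded as out of reach for general $(q_b)$. For geometric batches, they obtained the transform and the mean of $\Omega$ from a partial differential equation and a triangular system with hypergeometric coefficients; see also \cite{GQSN}. Their formulas contain double integrals of an implicitly defined function. The same authors studied the tail of $\Omega$ in \cite{asymp}, again for geometric batches.

Our goal is to remove the geometric assumption. Let
\begin{equation}\label{chi}
\chi(u)=u-1+\rho\big(Q(1/u)-1\big),
\end{equation}
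and for $s>0$ let $U(s)$ be the root of $\chi(u)=s$ in $(1,\infty)$. The main result (Proposition~\ref{main}) is that, for every distribution of $B$ with $\theta>0$,
\begin{equation}\label{LT}
\E\big(e^{-s\Omega}\big)=\theta\int_1^{U(s)}\frac{(u-1)\,K_s(u)}{u^2\,\chi(u)\,(s-\chi(u))}\;Q'\!\left(\frac{1-K_s(u)}{u}\right)du ,
\end{equation}
where
$$
K_s(u)=\exp\left(-\int_1^u\frac{dv}{s-\chi(v)}\right).
$$
For geometric batches, this is a single integral of an elementary function. Under the Cram\'er-type condition (C) of Section~\ref{Sec:Tail}, we then prove that
$$
\P(\Omega>t)\sim\E(B)\,\P(W>t)\sim C\,t^{-5/6}e^{-\gamma t-3ct^{1/3}},\qquad t\to\infty,
$$
with explicit positive constants. This extends the result of \cite{asymp} and corrects its prefactor. We also obtain the exponential decay rate without (C), and the exact tail when $\P(B>t)$ is regularly varying with index $-\nu<-1$.

The method is to replace the queue with an equivalent system in which jobs leave independently of each other, at a rate equal to the inverse of a workload process. The equivalence is an instance of the Markov function principle of Rogers and Pitman \cite{RP}, and we prove it directly. The resulting time change is that of Lamperti \cite{Lam}. A similar change, applied to the queue length, underlies \cite{Gri}. A kernel of the same kind as $K_s$ appears in Kingman's analysis of random order of service \cite{King}.

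The paper is organized in the following way. Section~\ref{Sec:Rep} gives the joint law of the sojourn times. Section~\ref{Sec:Cond} computes the conditional transforms, and Section~\ref{Sec:Batch} the transform and the mean of $\Omega$. Tails are studied in Section~\ref{Sec:Tail}, and Section~\ref{Sec:Concl} concludes. The analysis of the dominant singularity of the transform is placed in the Appendix.

\section{Notation and fundamental representation}\label{Sec:Rep}

In this section only, the arrival stream is arbitrary. Batches of sizes $m_1,m_2,\dots$ arrive at times $0<t_1<t_2<\cdots$, finitely many in each bounded interval, independently of the service requirements. At time $0$ the queue contains $k\geq1$ jobs, whose departure times are $W_1,\dots,W_k$.

Given the arrivals, let $S_0,S_1,S_2,\dots$ be independent Gamma variables with unit scale and shapes $k+1,m_1,m_2,\dots$. Define
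$$
V(t)=S_0+\sum_{i:\,t_i\leq t}S_i-t,\qquad T_0=\inf\{t:V(t)\leq0\}.
$$
Up to time $T_0$, the process $V$ is the workload of a queue started with \emph{one extra job}. Set
$$
\Lambda(t)=\int_0^t\frac{dy}{V(y)}\quad(t<T_0),\qquad \Lambda(t)=\infty\quad(t\geq T_0),
$$
and let $\Theta(x)=\inf\{t:\Lambda(t)\geq x\}$, with $\inf\emptyset=\infty$. Almost surely, $\Lambda$ is continuous and strictly increasing on $[0,T_0)$. If $T_0<\infty$, then $V(t)=T_0-t$ just before $T_0$, so that $\Lambda(T_0-)=\infty$ and $\Theta(x)<T_0$ for all $x$. Finally, let $\xi_1,\xi_2,\dots$ be independent exponential variables with unit mean, independent of $V$.

\begin{prop}\label{rep}
We have
$$
(W_1,\dots,W_k)\stackrel{d}{=}\big(\Theta(\xi_1),\dots,\Theta(\xi_k)\big).
$$
Equivalently, $\P(W_1>y_1,\dots,W_k>y_k)=\E\exp\big(-\sum_i\Lambda(y_i)\big)$ for $y_1,\dots,y_k\geq0$.
\end{prop}

\begin{proof}
By conditioning, we may take the arrivals to be deterministic. Consider an auxiliary system with the same initial jobs and the same arrivals in which, given $V$, each job present at time $t$ leaves at rate $1/V(t)$, independently of the others. Its initial jobs leave at times $\Theta(\xi_i)$. The value of $V$ and the set of jobs present form a Markov process. It suffices to show that, until the system first empties, the sequence of events (arrivals and labeled departures, with their times) has the same law as in the PS queue.

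Let $g_j(v)=v^je^{-v}/j!$ for $v>0$. Suppose that at time $0$, or just after an event, there are $j\geq1$ jobs and that $V$ has density $g_j$ conditionally on the past events. This is true at time $0$. Count time from this instant, and let the next batch, of size $m$, arrive at time $t'\leq\infty$.

If $V$ decreases from $v+t$ to $v>0$ during $[0,t]$, a given job stays with probability $v/(v+t)$. For $t\leq t'$, the probability that no job has left before $t$ and that $V(t-)\in dv$ is therefore
$$
g_j(v+t)\Big(\frac{v}{v+t}\Big)^jdv=e^{-t}g_j(v)\,dv .
$$
This has two consequences.
\begin{itemize}
\item The next event is the departure of a specified job in $dt$, where $t<t'$, with $V(t)\in dv$, with probability
$$
e^{-t}g_j(v)\,\frac{dt}{v}\,dv=\frac{e^{-t}}{j}\,dt\;g_{j-1}(v)\,dv .
$$
\item The next event is the arrival, with $V(t')\in dv$, with probability $e^{-t'}g_{j+m}(v)\,dv$, because $g_j*g_{m-1}=g_{j+m}$.
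\end{itemize}
The next event thus has the same conditional law as in the PS queue. Given this event, $V$ has density $g_{j'}$, where $j'$ is the new number of jobs. Bounded intervals contain finitely many events, and the result follows by induction.
\end{proof}

Note that $\Theta$ is a nondecreasing functional of the path $V$. Removing arrivals or other initial jobs can therefore only make the sojourn times stochastically smaller.

\section{Conditional transforms for an arbitrary distribution of the batch size}\label{Sec:Cond}

We return to Poisson arrivals. Then $T_0<\infty$ almost surely, and $V$ jumps at rate $\rho$ by amounts $S$ such that $\E(e^{-(u-1)S})=Q(1/u)$.

The function $\chi$ defined by Equation~\eqref{chi} is convex, with $\chi(1)=0$ and $\theta=\chi'(1)\leq\chi'\leq1$ on $[1,\infty)$. For $s>0$, the solution to
\begin{equation}\label{ode}
u_s'(x)=s-\chi(u_s(x)),\qquad u_s(0)=1,
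\end{equation}
therefore increases from $1$ to $U(s)$ as $x$ runs over $[0,\infty)$. It is characterized by $K_s(u_s(x))=e^{-x}$.

The next lemma is the classical formula for the integral of a continuous-state branching process, here $V\circ\Theta$. We include its short proof.

\begin{lemma}\label{mart}
For $s,x,v>0$, we have $\E\big(e^{-s\Theta(x)}\mid V(0)=v\big)=e^{-v(u_s(x)-1)}$.
\end{lemma}

\begin{proof}
For $t\leq\Theta(x)$, let
$$
\mathcal M(t)=\exp\big(-st-V(t)\,[u_s(x-\Lambda(t))-1]\big),
$$
and write $u$ and $u'$ for the values of $u_s$ and $u_s'$ at $x-\Lambda(t)$. Between arrivals, $V'=-1$ and $\Lambda'=1/V$, so that $\mathcal M'/\mathcal M=-s+u-1+u'$. An arrival multiplies $\mathcal M$ by a factor with conditional mean $Q(1/u)$. The total drift is thus $(u'-s+\chi(u))\mathcal M=0$. Stopped at $\Theta(x)$, the process $\mathcal M$ is a martingale with values in $[0,1]$ and terminal value $e^{-s\Theta(x)}$.
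\end{proof}

As in \cite{GSNQ}, let $\Omega_{n,b}$ be the sojourn time of a batch of size $b\geq1$ which finds $n\geq0$ jobs, and let $e^*_{n,b}(s)=\E(e^{-s\Omega_{n,b}})$. Put $M_b=\max(\xi_1,\dots,\xi_b)$, whose density is
$$
\mu_b(x)=be^{-x}(1-e^{-x})^{b-1}.
$$

\begin{prop}\label{cond}
For $n\geq0$, $b\geq1$ and $s>0$,
\begin{equation}\label{enb}
e^*_{n,b}(s)=\E\big(u_s(M_b)^{-(n+b+1)}\big)=\int_0^\infty\frac{\mu_b(x)\,dx}{u_s(x)^{n+b+1}} .
\end{equation}
The sojourn time of a specified job of the batch has transform $\E\big(u_s(\xi_1)^{-(n+b+1)}\big)$.
\end{prop}

\begin{proof}
Apply Proposition~\ref{rep} with $k=n+b$. Since $\Theta$ is increasing, $\Omega_{n,b}$ is distributed as $\Theta(M_b)$. By Lemma~\ref{mart}, $\E(e^{-s\Theta(x)})=\E(e^{-S_0(u_s(x)-1)})=u_s(x)^{-(k+1)}$. It remains to integrate with respect to the law of $M_b$, or of $\xi_1$.
\end{proof}

Formula~\eqref{enb} solves the infinite system of \cite[Proposition~1]{GSNQ}, which reads, with $k=n+b$ and $e^*_{n,0}=1$,
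$$
k(s+\rho+1)e^*_{n,b}=b\,e^*_{n,b-1}+n\,e^*_{n-1,b}+k\rho\sum_{m\geq1}q_me^*_{n+m,b}.
$$
This can be checked independently. Multiply the identity
$$
-(u_s^{-k})'=k\big[(s+\rho+1)u_s^{-k-1}-u_s^{-k}-\rho\,u_s^{-k-1}Q(1/u_s)\big]
$$
by $\mu_b$ and integrate by parts, using $\mu_b'=b(\mu_{b-1}-\mu_b)$, $\mu_0=0$ and $\mu_b(0)=\mathbf 1_{\{b=1\}}$.

\section{Batch sojourn time}\label{Sec:Batch}

\subsection{Laplace transform}

An arriving batch finds the stationary number $N$ of jobs, which is independent of its own size. The classical formula for the $M^{[X]}/M/1$ queue \cite[Section~4.5]{Klein} can be written as
\begin{equation}\label{Pi}
\Pi(u)\stackrel{def}{=}\E(u^{-N})=\frac{\theta\,(u-1)}{\chi(u)}=\frac{\theta}{1-\rho\sum_{j\geq1}\P(B\geq j)\,u^{-j}} .
\end{equation}
We set $\Omega^*(s)=\E(e^{-s\Omega})$ and
$$
H(u,y)=\frac{\Pi(u)}{u^2}\,Q'\!\left(\frac{1-y}{u}\right).
$$

\begin{prop}\label{main}
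For every distribution of $B$ with $\theta>0$ and every $s>0$,
\begin{align}
\Omega^*(s)&=\int_0^\infty e^{-x}H\big(u_s(x),e^{-x}\big)\,dx, \label{LTx}\\
\E(e^{-sW})&=\frac1{\E(B)}\int_0^\infty e^{-x}H\big(u_s(x),0\big)\,dx. \label{LTW}
\end{align}
In particular, Equation~\eqref{LT} holds.
\end{prop}

\begin{proof}
Multiply Equation~\eqref{enb} by $\P(N=n)q_b$ and sum, noting that
$$
\sum_{b\geq1}q_b\,\mu_b(x)\,u^{-b-1}=e^{-x}u^{-2}Q'\big((1-e^{-x})/u\big).
$$
This proves Equation~\eqref{LTx}. A typical job belongs to a batch of size $b$ with probability $bq_b/\E(B)$, which gives Equation~\eqref{LTW} in the same way. The substitution $u=u_s(x)$, for which $e^{-x}=K_s(u)$ and $dx=du/(s-\chi(u))$, turns Equation~\eqref{LTx} into Equation~\eqref{LT}.
\end{proof}

\begin{corol}
Assume that $q_b=(1-q)q^{b-1}$. Let $U^-<U^+$ be the roots of $u^2-(s+1+\rho+q)u+sq+\rho+q$, and let $C^-=1-C^+=(U^+-q)/(U^+-U^-)$. Then
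$$
\Omega^*(s)=\int_1^{U^+}\frac{(1-q-\rho)\,(u-q)^2\,K_s(u)\;du}{(u-q-\rho)\,\big(u-q+qK_s(u)\big)^2\,(U^+-u)(u-U^-)},
$$
with
$$
K_s(u)=\Big(\frac{U^+-u}{U^+-1}\Big)^{C^-}\Big(\frac{u-U^-}{1-U^-}\Big)^{C^+}.
$$
\end{corol}

\begin{proof}
In Equation~\eqref{LT}, insert $Q'(z)=(1-q)/(1-qz)^2$ together with
$$
\chi(u)=\frac{(u-1)(u-q-\rho)}{u-q},\qquad s-\chi(u)=\frac{(U^+-u)(u-U^-)}{u-q}.
$$
The expression of $K_s$ follows by partial fractions.
\end{proof}

\subsection{Mean values}

The function $y=(u_s-1)/s$ satisfies $y'=1-y\,\chi(u_s)/(u_s-1)$ with $y(0)=0$. As $s\downarrow0$, we have $U(s)\to1$, so that $\chi(u_s)/(u_s-1)\to\theta$ uniformly in $x$. Hence
\begin{equation}\label{small}
\lim_{s\downarrow0}\frac{u_s(x)-1}{s}=\frac{1-e^{-\theta x}}{\theta}.
\end{equation}
The means follow as a by-product. Since $M_b$ is distributed as a sum of independent exponential variables with rates $1,\dots,b$,
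$$
\beta_b\stackrel{def}{=}\E(e^{-\theta M_b})=\prod_{j=1}^b\frac{j}{j+\theta}.
$$

\begin{corol}
We have $\E(\Omega_{n,b})=(n+b+1)(1-\beta_b)/\theta$ and
\begin{equation}\label{mean}
\E(\Omega)=\frac1\theta\sum_{b\geq1}q_b(1-\beta_b)\left(b+1+\frac{\rho\,\E(B(B+1))}{2\theta}\right),
\end{equation}
which is finite if and only if $\E(B^2)<\infty$. For geometric batches,
$$
\E(\Omega)=\frac1{\theta^2}\left(\frac1{1-q}-(1-\theta)\,{}_2F_1(1,2;2+\theta;q)\right).
$$
\end{corol}

\begin{proof}
From $\E(e^{-s\Theta(x)})=u_s(x)^{-(n+b+1)}$ and Equation~\eqref{small}, we get $\E(\Theta(x))=(n+b+1)(1-e^{-\theta x})/\theta$. Integrate with respect to the law of $M_b$, and then use $\E(N)=\rho\,\E(B(B+1))/(2\theta)$, which follows from Equation~\eqref{Pi}.

In the geometric case, $\E(N)=(1-\theta)/(\theta(1-q))$ and
$$
\Sigma\stackrel{def}{=}\sum_{b\geq1}q^{b-1}\beta_b=\frac{{}_2F_1(1,2;2+\theta;q)}{1+\theta}.
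$$
Summing $(b+1)\beta_b=(b+1+\theta)\beta_{b+1}$ against $q^b$ gives $\sum_bq_b(b+1)\beta_b=1+(1-\theta)\Sigma$. Substitution in Equation~\eqref{mean} completes the proof.
\end{proof}

\section{Tail of the batch sojourn time}\label{Sec:Tail}

\subsection{Light-tailed batches}

Let $R\leq\infty$ be the radius of convergence of $Q$. We consider the condition
\begin{equation}\tag{C}
\chi'(u_*)=0\quad\text{for some }u_*\in(1/R,1).
\end{equation}
It holds if $R=\infty$, and also if $R>1$ and $Q'(R-)=\infty$. Bounded, Poisson, geometric and negative binomial batch sizes are thus covered.

Under (C), set $\gamma=-\chi(u_*)>0$, $d=1-u_*$ and
$$
F(z)=\gamma+\chi(u_*-z)=\sum_{j\geq2}f_jz^j,\qquad h(z)=H(u_*-z,0)=\sum_{m\geq0}h_mz^m .
$$
All the $f_j$ and $h_m$ are positive, because the powers of $1/(u_*-z)$ have positive Taylor coefficients. With $a=f_2$ and $\alpha=f_3/a^2$, write
$$
\frac1{F(z)}=\frac1{az^2}-\frac\alpha z+G(z),\qquad A(z)=d^{-\alpha}\exp\left(\frac1{ad}-\int_{-d}^zG(v)\,dv\right).
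$$
As $F>0$ on $[-d,0)$, the functions $G$ and $A$ are analytic near $[-d,0]$. Denoting by $\lambda_j$ the Taylor coefficients of $h'A$ at $0$, we define
\begin{equation}\label{kappa}
\kappa=\sum_{j\geq0}\frac{\lambda_j}{a^{j+1+\alpha}\,\Gamma(j+2+\alpha)},\qquad c=\Big(\frac{\pi^2}{4a}\Big)^{1/3}.
\end{equation}
The series converges since the $\lambda_j$ grow at most geometrically.

\begin{prop}\label{tail}
Under \textup{(C)}, we have $\kappa>0$ and, as $t\to\infty$,
\begin{equation}\label{asy}
\P(\Omega>t)\sim\E(B)\,\P(W>t)\sim\frac\kappa\gamma\sqrt{\frac{4\pi c}3}\;t^{-5/6}\exp\big(-\gamma t-3c\,t^{1/3}\big).
\end{equation}
\end{prop}

The proof requires the analytic continuation of $\Omega^*$. Fix $u_0$ and $u_1$ such that $1/R<u_0<u_1<u_*$ and $\chi(u_0)<0$, and let $\eta=u_1/u_0-1$. The last denominator in Equation~\eqref{Pi} is positive at $u_0$, so it is bounded away from zero for $|u|\geq u_0$. Consequently, $H$ is analytic and bounded on
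$$
\mathcal D=\{(u,y)\in\mathbb C^2:\ |u|>u_1,\ |1-y|<1+\eta\}.
$$

\begin{lemma}\label{global}
Under \textup{(C)}, Equation~\eqref{LTx} defines a bounded analytic function on the union $\Delta$ of the half-planes
$$
\Delta_\phi=\big\{s:\ \Re\big(e^{-i\phi}(s+1+\rho)\big)>1+\rho-\gamma\big\},\qquad|\phi|<\arccos u_* .
$$
\end{lemma}

\begin{proof}
Note that $1+\rho-\gamma=u_*+\rho Q(1/u_*)$. For $s\in\Delta_\phi$, let $\ell(x)=\Re(e^{-i\phi}u_s(x))$, so that $\ell(0)>u_*$. At a first point where $\ell=u_*$, we would have $|u_s|\geq u_*$ and hence
$$
\ell'\geq\Re\big(e^{-i\phi}(s+1+\rho)\big)-u_*-\rho Q(1/u_*)>0,
$$
which is impossible. Thus $|u_s|>u_*$. In this region $\chi$ has linear growth, so $u_s(x)$ exists for all $x\geq0$ and depends analytically on $s$. Since $(u_s(x),e^{-x})\in\mathcal D$, the result follows.
\end{proof}

The set $\Delta$ contains the half-plane $\Re(s)>-\gamma$. Near $-\gamma$, it coincides with the exterior of the circle $|s+1+\rho|=1+\rho-\gamma$. The behavior at $-\gamma$ is described by the next lemma, proved in Appendix~\ref{App}.

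\begin{lemma}\label{local}
Under \textup{(C)}, we have $\kappa>0$. There is $\varepsilon\in(0,\gamma)$ such that $\Omega^*$ extends to a bounded analytic function on the disk $|s+\gamma|<\varepsilon$ cut along $(-\gamma-\varepsilon,-\gamma]$, with continuous boundary values on both sides of the open cut. As $\delta\downarrow0$,
$$
D(\delta)\stackrel{def}{=}\frac{\Omega^*(-\gamma-\delta-i0)-\Omega^*(-\gamma-\delta+i0)}{2\pi i}\sim\kappa\,e^{-\pi/\sqrt{a\delta}} .
$$
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{tail}]
For small $\varepsilon$, the intersection of $\Delta$ with the disk is connected, so the two continuations agree. The variable $\Omega$ is a jump time of a Markov chain and has no atom. Hence $\P(\Omega>t)$ is the Bromwich integral of $e^{st}(1-\Omega^*(s))/s$.

Choose $s_1$ in the disk and in some $\Delta_\phi$ with $\phi>0$, such that $\Im(s_1)>0$ and $\Re(s_1)=-\gamma-\delta_1<-\gamma$. Move the line of integration to the contour formed by the upper side of the cut from $-\gamma$ to $-\gamma-\delta_1$, the vertical segment from there to $s_1$, the ray $s_1+ie^{i\phi}\mathbb R_+$, and their mirror images. The region swept lies in the union of $\Delta$ and the cut disk. The function $(1-\Omega^*(s))/s$ is analytic there and is $O(1/|s|)$ at infinity, which justifies the move. We obtain
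$$
\P(\Omega>t)=e^{-\gamma t}\int_0^{\delta_1}\frac{D(\delta)}{\gamma+\delta}\,e^{-\delta t}\,d\delta+O\big(e^{-(\gamma+\delta_1)t}\big).
$$
With $\delta=t^{-2/3}y$, the exponent $\delta t+\pi/\sqrt{a\delta}$ becomes $t^{1/3}(y+\pi/\sqrt{ay})$. The function in parentheses has its minimum $3c$ at $y=c$, with second derivative $3/(2c)$. Lemma~\ref{local} and Laplace's method give the estimate for $\Omega$.

The derivation of this estimate, including the Appendix, only uses the fact that $H$ is analytic and bounded on $\mathcal D$, together with the values $H(\cdot,0)$, on which $\kappa$ depends linearly. By Equation~\eqref{LTW}, it applies to $W$ with $H(u,y)$ replaced by $H(u,0)/\E(B)$.
\end{proof}

For geometric batches, set $r=\sqrt{\rho(1-q)}$. Then $u_*=q+r$, $\gamma=(\sqrt{1-q}-\sqrt\rho)^2$ and
$$
F(z)=\frac{z^2}{r-z},\qquad h(z)=\frac{1-q-\rho}{\rho}\left(\frac1{r-\rho-z}-\frac1{r-z}\right),
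$$
so that $a=1/r$, $\alpha=1$ and $G=0$. Since $\sum_{m\geq1}mx^{m+1}/(m+1)!=(x-1)e^x+1$, Equation~\eqref{kappa} gives
$$
\kappa=\frac{\varpi e^{\varpi}}r,\qquad\varpi=\frac{\sqrt{1-q}+\sqrt\rho}{\sqrt{1-q}-\sqrt\rho}.
$$
For $W$, estimate~\eqref{asy} is then exactly that of \cite{GQS}, as quoted in \cite[Equation~(2)]{asymp}.

For $\Omega$, Theorem~2 of the arXiv version of \cite{asymp} states a prefactor made of three terms. The second term is the constant in Equation~\eqref{asy}. The other two have a positive sum when $q>0$, so the stated prefactor is too large. Indeed, the union bound over the jobs of a batch gives $\P(\Omega>t)\leq\E(B)\P(W>t)$ for every $t$. Proposition~\ref{tail} shows that this bound is asymptotically attained.

Condition (C) can be dropped on the logarithmic scale. We allow $\chi$ to take the value $+\infty$.

\begin{corol}
For every distribution of $B$ with $\theta>0$,
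$$
\lim_{t\to\infty}\frac1t\log\P(\Omega>t)=\inf_{0<u\leq1}\chi(u).
$$
\end{corol}

\begin{proof}
If $0<u<1$ and $\chi(u)<0$, then $\Pi(u)$ and $Q(1/u)$ are finite. Since $\Theta(M_B)<T_0$,
$$
\P(\Omega>t)\leq\P(V(t)>0)\leq\E\big(e^{(1-u)V(t)}\big)=u^{-1}\Pi(u)Q(1/u)\,e^{t\chi(u)}.
$$
This gives the upper bound, which is trivial if there is no such $u$.

Now discard all batches of size greater than $m$, where $m$ is large. The resulting queue satisfies (C), with $\chi_m(u)=u-1+\rho\sum_{b\leq m}q_b(u^{-b}-1)$. Let $\Omega^{(m)}$ be its batch sojourn time. Discarding batches makes $N$ stochastically smaller and removes jumps from $V$, so $\P(\Omega>t)\geq\P(B\leq m)\P(\Omega^{(m)}>t)$. By Proposition~\ref{tail}, the lower limit is at least $\ell=\lim_m\min_{(0,1]}\chi_m$. Since $\chi_m\uparrow\chi$ on $(0,1]$, the sets $\{u\in(0,1]:\chi_m(u)\leq\ell\}$ are nested. They are nonempty and compact, and $\chi\leq\ell$ at a common point.
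\end{proof}

\subsection{Heavy-tailed batches}

The next result is analogous to the estimate of Boxma, Foss, Lasgouttes and N\'u\~nez Queija \cite{BFLN} for random order of service.

\begin{prop}
If $\P(B>t)$ is regularly varying with index $-\nu<-1$, then as $t\to\infty$,
$$
\P(\Omega>t)\sim\frac{\rho\,\E\big[(1-e^{-\theta M_B})^{\nu-1}\big]}{(\nu-1)\,\theta^{\nu}}\;t\,\P(B>t),
$$
where $\P(M_B\leq x)=Q(1-e^{-x})$.
\end{prop}

\begin{proof}
By Equation~\eqref{Pi}, $N$ is the sum of a geometric number, with mean $(1-\theta)/\theta$, of independent variables with law $\P(B\geq j)/\E(B)$, $j\geq1$. The tail of a geometric sum of subexponential variables is equivalent to the mean number of terms times the tail of one term \cite[Chapter~3]{FKZ}. With Karamata's theorem, this gives
\begin{equation}\label{tailN}
\P(N>t)\sim\frac{\rho\,t\,\P(B>t)}{\theta(\nu-1)} .
\end{equation}

Let $Y=(1-e^{-\theta M_B})/\theta$, independent of $N$, and fix $\epsilon\in(0,\theta/4)$. By Equations~\eqref{enb} and~\eqref{small}, $\E(e^{-s\Omega_{n,B}/n})\to\E(e^{-sY})$ as $n\to\infty$. Since $Y$ has no atom, the distribution functions converge uniformly. Using $Y<1/\theta$ and dominated convergence, we obtain
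$$
\P(\Omega>t,\,N>\epsilon t)=\P(NY>t)+o(\P(N>\epsilon t))\sim\E(Y^{\nu-1})\,\P(N>t).
$$

In view of Equation~\eqref{tailN}, it remains to show that $\P(\Omega>t,\,N\leq\epsilon t)=o(t\,\P(B>t))$ for some $\epsilon$. The event $B>\theta t/4$ is negligible on this scale. Since $\Omega$ is a finite stopping time, a batch larger than $\epsilon t$ arrives during $(0,\min(\Omega,t)]$ with probability at most
$$
\rho\,\P(B>\epsilon t)\,\E(\min(\Omega,t))=o(t\,\P(B>t)).
$$

Let $\mathcal A$ be the number of jobs arriving during $(0,t]$ in batches of size at most $\epsilon t$, so that $\E(\mathcal A)\leq(1-\theta)t$. Let $\mathcal S$ be the number of potential service completions in this interval, a Poisson variable with mean $t$. Outside the two events just considered, $\Omega>t$ and $N\leq\epsilon t$ imply $\mathcal S<\mathcal A+\theta t/2$. Then either $\mathcal S<(1-\theta/4)t$, which has exponentially small probability, or $\mathcal A>\E(\mathcal A)+\theta t/4$.

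For $0<\zeta<\min(1,\nu-1)$, we have $\mathrm{Var}(\mathcal A)=\rho t\,\E(B^2;B\leq\epsilon t)=O(t^{2-\zeta})$. Bennett's inequality for a compound Poisson variable with jumps at most $\epsilon t$ yields
$$
\P\big(\mathcal A>\E(\mathcal A)+\theta t/4\big)\leq\left(\frac{4e\,\mathrm{Var}(\mathcal A)}{\theta\epsilon t^2}\right)^{\theta/(4\epsilon)}=O\big(t^{-\zeta\theta/(4\epsilon)}\big).
$$
This is negligible when $\epsilon$ is small enough.
\end{proof}

\section{Conclusion}\label{Sec:Concl}

With exponential service requirements, the dependence between the sojourn times of the jobs of a batch is carried by a single workload process, whatever the arrival stream. For Poisson arrivals, this reduces the law of the batch sojourn time to the scalar equation~\eqref{ode}, for any distribution of the batch size which keeps the queue stable.

The representation relies on exponential service requirements. For batch sizes which neither satisfy (C) nor have a regularly varying tail of index $-\nu<-1$, we have determined the tail only on the logarithmic scale.

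\appendix

\section{Proof of Lemma~\ref{local}}\label{App}

Put $\sigma=s+\gamma$. In terms of $z=u_*-u_s(x)$, Equation~\eqref{ode} reads $dz/dx=F(z)-\sigma$ with $z(0)=-d$. We parametrize its solution explicitly near $z=0$, and then deform the path of integration in Equation~\eqref{LTx}.

\subsection{A change of variable}

Since $F(z)=az^2(1+O(z))$, there is an analytic function $Z(w)=-w/a+O(w^2)$, real for real $w$, such that $F(Z(w))=w^2/a$ near $0$. Let $J(w)=-aZ'(w)=1+O(w)$. Write $\sigma=p^2/a$ and set
$$
w_\sigma(\tau)=p\coth(p\tau),\qquad w_0(\tau)=1/\tau .
$$
This function is even in $p$, hence analytic in $\sigma$ away from its poles. As $w_\sigma'=p^2-w_\sigma^2$, the substitution $z=Z(w_\sigma(\tau))$ gives
\begin{equation}\label{dx}
\frac{dz}{F(z)-\sigma}=J(w_\sigma(\tau))\,d\tau .
\end{equation}

Fix $0<z_0<\min(d,u_*-u_1)$ such that $F$, $G$ and $h$ are analytic near the disk $|z|\leq z_0$. Then fix $L$ so large that $Z$ is analytic for $|w|\leq4/L$ and satisfies there
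\begin{equation}\label{choiceL}
|Z(w)|\leq z_0,\qquad|J(w)-1|\leq\frac14,\qquad\Big|\frac1{aZ(w)}+\frac1w\Big|\leq\frac L2,
\end{equation}
and that $\int_{-d}^{Z(1/L)}dz/F(z)>\log(1/\eta)$. Define
\begin{align*}
x_\sigma(\tau)&=\int_{-d}^{Z(w_\sigma(L))}\frac{dz}{F(z)-\sigma}+\int_L^\tau J(w_\sigma(v))\,dv,\\
\Phi_\sigma(\tau)&=e^{-x_\sigma(\tau)}\,H\big(u_*-Z(w_\sigma(\tau)),e^{-x_\sigma(\tau)}\big)\,J(w_\sigma(\tau)).
\end{align*}
For small $\sigma>0$, Equations~\eqref{LTx} and~\eqref{dx} give
\begin{equation}\label{split}
\Omega^*(\sigma-\gamma)=I_0(\sigma)+\int_L^\infty\Phi_\sigma(\tau)\,d\tau ,
\end{equation}
where $I_0(\sigma)$ is the contribution of $0\leq x\leq x_\sigma(L)$.

Write $I_0$ as an integral in $z$ over the segment from $-d$ to $Z(w_\sigma(L))$. For $\sigma=0$, the function $F$ is positive on this segment, and the points $(u_*-z,e^{-x})$ form a compact subset of $\mathcal D$. Hence, for $\varepsilon$ small, $I_0(\sigma)$ and $x_\sigma(L)$ are analytic and bounded for $|\sigma|<\varepsilon$, and $\Re(x_\sigma(L))>\log(1/\eta)$. We also take $\varepsilon$ so small that $|p|\leq1/(2L)$.

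\subsection{Analytic continuation}

The poles of $w_\sigma$ form the set $\mathcal P=(i\pi/p)\mathbb Z$. From $|\coth(x+iy)|^2\leq1+1/(\sinh^2x+\sin^2y)$, we get
$$
|w_\sigma(\tau)|\leq|p|+\frac2{\mathrm{dist}(\tau,\mathcal P)} .
$$
Call $\tau$ \emph{admissible} if $\mathrm{dist}(\tau,\mathcal P)\geq L/\sqrt2$. At such a point $|w_\sigma(\tau)|\leq4/L$, so the bounds~\eqref{choiceL} apply. Along a ray of admissible points with direction $e^{i\phi}$, $|\phi|\leq\pi/4$, the real part of $x_\sigma$ increases at speed at least $1/\sqrt2-1/4>1/3$. Suppose that the origin $\tau_0$ of the ray satisfies $\Re(x_\sigma(\tau_0))>\log(1/\eta)$. The arguments of $H$ then stay in $\mathcal D$, and on the ray
\begin{equation}\label{bound}
|\Phi_\sigma(\tau)|\leq C_0\,e^{-\Re(x_\sigma(\tau_0))-|\tau-\tau_0|/3},\qquad C_0=\tfrac54\sup_{\mathcal D}|H| .
\end{equation}

For $\sigma>0$, the whole sector $|\arg(\tau-L)|\leq\pi/4$ is admissible. By Cauchy's theorem, the integral in Equation~\eqref{split} is equal to both of
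$$
I_\pm(\sigma)=\int_{L+e^{\mp i\pi/4}\mathbb R_+}\Phi_\sigma(\tau)\,d\tau .
$$

Now let $-\pi/6<\arg\sigma<7\pi/6$. The line containing $\mathcal P$ makes an angle of at least $\pi/6$ with the line $e^{-i\pi/4}\mathbb R$. Nonzero poles are therefore at distance at least $\pi/(2|p|)-L\geq L$ from the ray $L+e^{-i\pi/4}\mathbb R_+$, and the pole $0$ is at distance $L$. The ray is thus admissible. By the bound~\eqref{bound}, $I_+$ is analytic and bounded on this sector of the disk $|\sigma|<\varepsilon$. The same holds for $I_-$ on the conjugate sector. The functions $I_0+I_\pm$ provide the continuation of $\Omega^*$ and its boundary values.

\subsection{The jump across the cut}

Let $\sigma=-\delta<0$, $\omega=\sqrt{a\delta}$ and $T=\pi/\omega$. Then $w_\sigma(\tau)=\omega\cot(\omega\tau)$ and $\mathcal P=T\mathbb Z$. For real $\ell$, let $\mathcal C_\ell$ be the path which comes from infinity along $\ell+e^{-i\pi/4}\mathbb R_+$ and leaves along $\ell+e^{i\pi/4}\mathbb R_+$.

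All points of $\mathcal C_\ell$ are admissible when $L\leq\ell\leq T-L$, and $x_\sigma$ is real and increasing on $[L,T-L]$. The bound~\eqref{bound} therefore allows us to move $\mathcal C_L$ to $\mathcal C_{T-L}$, which gives
\begin{equation}\label{jump}
2\pi i\,D(\delta)=I_-(\sigma)-I_+(\sigma)=\int_{\mathcal C_L}\Phi_\sigma(\tau)\,d\tau=\int_{\mathcal C_{-L}}\Phi_\sigma(T+\tau)\,d\tau .
\end{equation}

Define
$$
X(z)=-\frac1{az}-\frac1{ad}-\alpha\log\frac zd+\int_{-d}^zG(v)\,dv,
$$
with the principal logarithm for $|z|\leq z_0$ off the negative axis, and with $\log(|z|/d)$ for $z\in[-d,0)$. In both cases $X'=1/F$, and $X(-d)=0$. We claim that
\begin{equation}\label{transit}
\lim_{\delta\downarrow0}\big(x_\sigma(T-L)-T\big)=X(Z(-1/L)).
\end{equation}
Since $w_\sigma(T-\tau)=-w_\sigma(\tau)$,
$$
x_\sigma(T-L)-T=x_\sigma(L)-2L+\int_L^{T/2}\big[J(w_\sigma(\tau))+J(-w_\sigma(\tau))-2\big]\,d\tau .
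$$
Here $0\leq w_\sigma(\tau)\leq1/\tau$, so the integrand is $O(\tau^{-2})$ uniformly in $\delta$, and dominated convergence applies. Moreover, $x_0(L)=X(Z(1/L))$, and by Equation~\eqref{dx} the function $X(Z(1/\tau))$ is a primitive of $J(1/\tau)$. The limit in Equation~\eqref{transit} is therefore
$$
X(Z(-1/L))+\lim_{w\downarrow0}\big[X(Z(w))-X(Z(-w))-2/w\big].
$$
The last limit is zero, because $-1/(aZ(w))-1/w$ is analytic at $0$ and $|Z(w)/Z(-w)|\to1$. This proves the claim.

For $\tau\in\mathcal C_{-L}$, we have $w_\sigma(T+\tau)=\omega\cot(\omega\tau)\to1/\tau$ as $\delta\downarrow0$. Put $z=Z(1/\tau)$. By the bounds~\eqref{choiceL}, the point $1/(az)$ is within $L/2$ of $-\tau$, whose distance to $(-\infty,0]$ is at least $L/\sqrt2$. Thus $z$ avoids the negative axis, and Equation~\eqref{transit} gives $x_\sigma(T+\tau)-T\to X(z)$. In particular, the second argument of $H$ tends to $0$, so that
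$$
e^T\Phi_\sigma(T+\tau)\to e^{-X(z)}h(z)J(1/\tau).
$$
By the bound~\eqref{bound} with $\tau_0=T-L$, the left-hand side is $O(e^{-|\tau+L|/3})$ uniformly for small $\delta$. Denote by $\mathcal L$ the image of $\mathcal C_{-L}$ under $\tau\mapsto Z(1/\tau)$. Equation~\eqref{jump} now yields
$$
\lim_{\delta\downarrow0}e^TD(\delta)=\langle h\rangle,\qquad\text{where}\quad\langle\varphi\rangle=\frac1{2\pi i}\int_{\mathcal L}\varphi(z)\,e^{-X(z)}\frac{dz}{F(z)} .
$$

\subsection{Value and positivity of the constant}

The functional $\langle\cdot\rangle$ is defined for functions analytic near the disk $|z|\leq z_0$, and it is continuous for the uniform norm on this disk. Since $e^{-X}$ vanishes at both ends of $\mathcal L$, an integration by parts gives
\begin{equation}\label{ibp}
\langle\varphi\rangle=\langle F\varphi'\rangle=\frac1{2\pi i}\int_{\mathcal L}\varphi'(z)A(z)\,z^\alpha e^{1/(az)}\,dz .
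\end{equation}
The map $z\mapsto1/(az)$ sends $\mathcal L$ to a Hankel contour around the negative axis, traversed clockwise. By Hankel's formula for $1/\Gamma$,
$$
\frac1{2\pi i}\int_{\mathcal L}z^{j+\alpha}e^{1/(az)}\,dz=\frac1{a^{j+1+\alpha}\,\Gamma(j+2+\alpha)},\qquad j\geq0 .
$$
Expanding $h'A$ in Equation~\eqref{ibp} shows that $\langle h\rangle=\kappa$.

It remains to prove that $\kappa>0$. Write $A(z)=\sum_jA_jz^j$, where $A_0>0$ and the $A_j$ grow at most geometrically. The same computation gives, as $m\to\infty$,
$$
\langle z^m\rangle=m\sum_{j\geq0}\frac{A_j}{a^{m+j+\alpha}\,\Gamma(m+j+1+\alpha)}=\frac{m\,\big(A_0+O(1/m)\big)}{a^{m+\alpha}\,\Gamma(m+1+\alpha)} .
$$
Hence $\langle z^m\rangle>0$ for all large $m$. By the first equality in Equation~\eqref{ibp}, we have $\langle1\rangle=0$ and
$$
\langle z^m\rangle=m\sum_{j\geq2}f_j\,\langle z^{m+j-1}\rangle,\qquad m\geq1 .
$$
As the $f_j$ are positive, downward induction shows that $\langle z^m\rangle>0$ for every $m\geq1$. Therefore $\kappa=\sum_{m\geq1}h_m\langle z^m\rangle>0$, and the proof is complete. \qed

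\end{document}
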